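\documentclass[12pt]{article}
\usepackage{mathrsfs,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncl}{\mathscr{N}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hlim}{\operatorname{Hlim}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\quad}
\newcommand{\step}[1]{\par\smallskip$#1^\circ$.\quad}
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A compact class of open sets with few holes in plane sections and \v{S}ver\'ak's theorem in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an open subset of a fixed bounded domain of $\R^k$, let $N_d$ be the number of holes of its $d$-dimensional plane sections, integrated over all planes. Let $1<p<\infty$. We show that a bound on $\sum_{p\le d\le k}N_d$ defines a Hausdorff compact class on which all the spaces $W_0^{\ell,p}$ are Mosco continuous, and that none of these dimensions can be left out. This extends \v{S}ver\'ak's planar theorem on optimal shapes to every dimension. If only $N_2$ is bounded, by $L$, then the ``strange term'' in any limit of Dirichlet Laplacians has mass at most $2\pi(k-2)L$, and the constant is sharp. We also show that Yang's class $\mathscr{C}_{M,R}$ need not contain an optimal shape.
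\end{abstract}

\section{Introduction}

Optimal shapes for a Dirichlet problem with a general cost are usually found in a class of open sets that is compact under the Hausdorff distance and on which the state is continuous. The known classes are of three kinds. The first asks for uniform geometric regularity (see \cite{Ch}, \cite{HRT}). The second asks that the complement have enough capacity near every boundary point (see \cite{BZ}, \cite{BB}, and \cite{GLM} for operators of higher order). The third asks only for connectedness. \v{S}ver\'ak \cite{Sv} proved that in the plane it suffices to bound the number of holes. Bucur and Trebeschi \cite{BT} extended this to the $p$-Laplacian in $\R^k$ for $p>k-1$ (see also \cite{BF}). For the Laplacian in dimension $k\ge3$ a bound on the number of holes does not suffice; see the survey in \cite[Section 4]{BMV}.

Yang \cite{Y} proposed a connectedness condition intended to work in every dimension. We show that his condition does not give existence, and we find one that does. The holes have to be counted in the plane sections of the set, and it is enough to count them on average.

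Let $k\ge2$ and let $B^*\subset\R^k$ be a bounded domain. Let $A$ be a bounded measurable matrix with $\langle A\xi,\xi\rangle\ge\alpha|\xi|^2$, $\alpha>0$, and let $f\in H^{-1}(B^*)$, $g\in L^2(B^*)$. For open $\Omega\subset B^*$, let $u_\Omega$ be the solution of
$$u_\Omega\in H^1_0(\Omega),\qquad -\operatorname{div}(A\nabla u_\Omega)=f\ \mbox{ in }\Omega,$$
extended by zero. Given a class $\mathscr{O}$ of open sets, the problem is
$$\inf_{\Omega\in\mathscr{O}}J(\Omega),\qquad J(\Omega)=\frac12\int_{B^*}|u_\Omega-g|^2dx.\eqno(P)$$
We write $\rho(\Omega_1,\Omega_2)$ for the Hausdorff distance between $\overline{B^*}\setminus\Omega_1$ and $\overline{B^*}\setminus\Omega_2$, and $\Hlim$ for limits with respect to $\rho$.

We now define the class. Let $\lambda_d$ be the invariant measure on affine $d$-planes given by
$$\int\varphi\,d\lambda_d=\int_{{\rm Gr}(k,d)}\int_{V^\perp}\varphi(y+V)\,dy\,dV,$$
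where $dV$ is the invariant probability on the Grassmannian. Thus $\lambda_k$ is the unit mass at $\R^k$. A \emph{hole} of $\Omega$ in a plane $\Pi$ is a bounded connected component of $\Pi\setminus\Omega$, and $h(\Omega,\Pi)$ is the number of holes. For integers $2\le d\le k$ and real $p>1$, $L\ge0$, put
$$N_d(\Omega)=\int h(\Omega,\Pi)\,d\lambda_d(\Pi),\qquad
\Ncl_{p,L}=\Big\{\Omega\subset B^*\mbox{ open};\ \sum_{p\le d\le k}N_d(\Omega)\le L\Big\}.$$
Apart from normalization and the omission of the unbounded component, $N_d(\Omega)$ is Vitushkin's $(k-d)$-th variation of the complement of $\Omega$ (see \cite{Vi}, \cite{Iv}, \cite{YC}). Our first statement is a form of his semicontinuity theorem. We include a proof.

\head{Theorem 2.1} $(\Ncl_{p,L},\rho)$ is a compact metric space.
\medskip

Recall that $W_0^{\ell,p}(\Omega_n)\to W_0^{\ell,p}(\Omega)$ in the sense of Mosco if two conditions hold in $W^{\ell,p}(\R^k)$. Every element of $W_0^{\ell,p}(\Omega)$ is a strong limit of functions $u_n\in W_0^{\ell,p}(\Omega_n)$, and every weak limit of such functions along a subsequence lies in $W_0^{\ell,p}(\Omega)$. The main result is the following.

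\head{Theorem 3.1} Let $1<p<\infty$.

(i) If $\Omega_n\in\Ncl_{p,L}$ and $\Hlim\Omega_n=\Omega$, then $W_0^{\ell,p}(\Omega_n)\to W_0^{\ell,p}(\Omega)$ in the sense of Mosco for every integer $\ell\ge1$.

(ii) If any one integer $d\in[p,k]$ is omitted from the sum defining $\Ncl_{p,L}$, then (i) fails, already for $\ell=1$ and $L=0$.

\head{Theorem 3.2} Problem $(P)$ has a solution in every nonempty $\rho$-closed subclass of $\Ncl_{2,L}$.
\medskip

For $\ell=1$ and $k-1<p\le k$, Theorem 3.1(i) is the theorem of \v{S}ver\'ak and Bucur--Trebeschi. For the Laplacian in $\R^3$ it asks for a bound on the number of cavities and on the mean number of holes in planar sections. To our knowledge, Vitushkin's variations have not been used for this purpose before.

No regularity or thickness is imposed at any boundary point. For instance, let $B^*$ be convex. The sets obtained by removing $j$ closed convex sets, of any size and dimension, have $h\le j$. The sets $B^*\setminus(X\times\R^{k-2})$, with $X$ an arbitrary planar continuum, have $h\le1$ almost everywhere. Open semialgebraic sets of bounded complexity also have bounded $h$ (see \cite{YC}). Each of these families lies in one class $\Ncl_{p,L}$. So irregular boundary points and boundaries of infinite area are allowed.

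Next we measure what goes wrong when only two-dimensional sections are controlled. Every sequence of open subsets of $B^*$ has a subsequence that $\gamma$-converges to a measure $\mu$ (see Section 4). The limit problem is $-\Delta u+\mu u=f$ in a quasi-open set $D_\mu$, with $u=0$ outside $D_\mu$. The restriction of $\mu$ to $D_\mu$ is the strange term of Cioranescu and Murat \cite{CM}.

\head{Theorem 4.1} (i) If $\Omega_n$ $\gamma$-converges to $\mu$ and $\liminf N_2(\Omega_n)<\infty$, then
\begin{equation}\label{main}
\mu(D_\mu)\le2\pi(k-2)\liminf_{n\to\infty}N_2(\Omega_n).
\end{equation}

(ii) If $k\ge3$ and $B^*$ is convex, every finite measure $\mu$ on $B^*$ that vanishes on polar sets is the $\gamma$-limit of a sequence giving equality in (\ref{main}).

(iii) If $k\ge3$, $\Omega_n$ $\gamma$-converges to $\mu$, and $N_2(\Omega_n)+N_3(\Omega_n)$ is bounded, then $\mu(D_\mu)=0$.
\medskip

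The absence of a strange term in \v{S}ver\'ak's class is thus the vanishing of the factor $k-2$ in an inequality valid in all dimensions.

Finally we return to Yang's class. Given $M>1$ and $R>0$, $\mathscr{C}_{M,R}$ consists of the open sets $\Omega\subset B^*$ that contain a ball of radius $R$ and have property $(C_M)$: any $x,y\in\Omega$ lie in a continuum in $\Omega$ whose distance from $\partial\Omega$ is at least $M^{-1}\min\{\dist(x,\partial\Omega),\dist(y,\partial\Omega)\}$. This class is compact \cite[Theorem 2.1]{Y}. However, the existence statement \cite[Theorem 3.1]{Y} is not correct.

\head{Theorem 5.1} Let $M>1$, $A=I$, $f=1$, and let $B^*$ contain a ball of radius $4R$. For some $g\in H_0^1(B^*)$, problem $(P)$ has no solution in $\mathscr{C}_{M,R}$.
\medskip

By Theorem 3.2, existence is restored in $\mathscr{C}_{M,R}\cap\Ncl_{2,L}$.

\section{Compactness of $\Ncl_{p,L}$}

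Throughout, $K=\R^k\setminus\Omega$ and $K_n=\R^k\setminus\Omega_n$. Open and closed balls are $B(x,r)$ and $\overline B(x,r)$, and $\omega_j$ is the volume of the unit ball of $\R^j$. A rational ball is an open ball with rational center and radius. For closed sets, $X_n\to X$ means that each point of $X$ is a limit of points $x_n\in X_n$, and that each cluster point of a sequence $x_n\in X_n$ lies in $X$.

Let $\Pi$ be a $d$-plane. We denote by $\lambda^\Pi$ the measure on its hyperplanes $Q=\{z\in\Pi;\ z\cdot e=t\}$ obtained by taking $e$ uniformly among the unit vectors parallel to $\Pi$, and $t$ according to Lebesgue measure. Fubini's theorem and the uniqueness of the invariant probability on ${\rm Gr}(k,d-1)$ give
\begin{equation}\label{flag}
\lambda_{d-1}=\int\lambda^\Pi\,d\lambda_d(\Pi).
\end{equation}

The first lemma is standard (see \cite{BB}, \cite{HP}).

\head{Lemma 2.1} The open subsets of $B^*$ form a compact space under $\rho$. If $\Hlim\Omega_n=\Omega$, then $K_n\to K$, and each compact subset of $\Omega$ lies in $\Omega_n$ for large $n$.

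\head{Lemma 2.2} Let $2\le d\le k$.

(a) The function $h(\Omega,\cdot)$ is Borel on the space of $d$-planes.

(b) If $K_n\cap\Pi\to K\cap\Pi$, then $h(\Omega,\Pi)\le\liminf h(\Omega_n,\Pi)$.

(c) On the set of planes with finitely many holes, one can mark one point $z_i(\Pi)$ in each hole, in a Borel way.

\head{Proof} Let $\mathcal U$ be the countable family of finite unions of rational balls. We have $h(\Omega,\Pi)\ge j$ if and only if there are $U_1,\dots,U_j\in\mathcal U$ with disjoint closures such that
\begin{equation}\label{sep}
K\cap\Pi\cap\overline{U_i}\ne\emptyset,\qquad K\cap\Pi\cap\partial U_i=\emptyset\qquad(1\le i\le j).
\end{equation}
Sufficiency is clear. For necessity, recall that a compact component of a locally compact Hausdorff space has a neighborhood base of compact open sets. So $j$ holes lie in disjoint compact, relatively open subsets of $K\cap\Pi$, which we cover by small balls.

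The first condition in (\ref{sep}) is closed in $\Pi$ and the second is open. This gives (a). Under the hypothesis of (b), (\ref{sep}) holds for $K_n$ when $n$ is large, which gives (b).

For (c), split $\{h=j\}$ into countably many Borel sets, on each of which the same $U_1,\dots,U_j$ satisfy (\ref{sep}). There the holes are exactly the sets $K\cap\Pi\cap\overline{U_i}$. These are nonempty compact sets depending upper semicontinuously on $\Pi$. They have Borel selections by the Kuratowski--Ryll-Nardzewski theorem.\fin

When $N_d(\Omega)<\infty$ we set
$$\nu_d^\Omega=\int\sum_i\delta_{z_i(\Pi)}\,d\lambda_d(\Pi).$$
This measure has mass $N_d(\Omega)$ and is carried by any ball containing $B^*$.

\head{Lemma 2.3} Let $X_n\to X$ be closed subsets of a $d$-plane $\Pi$, $d\ge2$, and suppose that each $X_n$ has at most $j$ bounded components. Let $U$ be bounded and open. Then the sets of hyperplanes
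$$Z_n=\{Q\subset\Pi;\ Q\cap X\cap U\ne\emptyset,\ Q\cap X_n\cap U=\emptyset\}$$
satisfy $\lambda^\Pi(Z_n)\to0$.

\head{Proof} The hyperplanes meeting $X\cap U$ form a set of finite measure. If the assertion fails, a subsequence of $1_{Z_n}$ converges weakly in $L^2$ of this set to some $\zeta\ge0$, and $Z=\{\zeta>0\}$ has positive measure.

The hyperplanes through a given point form a null set. We can therefore choose successively density points $Q_0,\dots,Q_j$ of $Z$ and distinct points $z_i\in Q_i\cap X\cap U$. Take $\eta>0$ so that the balls $B(z_i,\eta)$ are disjoint and lie in $U$. We show that each of them contains a component of $X_n$ for large $n$, which is a contradiction.

Choose orthonormal coordinates $(x',x_d)$ in $\Pi$ with $z_i=0$ and $Q_i=\{x_d=0\}$. Parametrize the hyperplane $\{x_d=\xi\cdot x'+t\}$ by $(\xi,t)\in\R^d$. In this chart $\lambda^\Pi$ has a smooth positive density. Take a simplex in $B(0,\eta)$ with $0$ in its interior and no facet parallel to the $x_d$-axis. There are small balls $W_0,\dots,W_d$ around the parameters of its facets, and $\theta>0$, with the following property. Any $d+1$ hyperplanes, one from each $W_b$, bound a simplex that contains $B(0,\theta)$ and lies in $B(0,\eta)$.

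Now apply the map $(x',x_d)\mapsto(x',\epsilon x_d)$, $0<\epsilon<1$. It shows that hyperplanes taken from $\epsilon W_0,\dots,\epsilon W_d$ bound a simplex that contains $B(0,\epsilon\theta)$ and lies in $B(0,\eta)$.

Since $Q_i$ is a density point, we can fix $\epsilon$ so that each $Z\cap\epsilon W_b$ has positive measure. By weak convergence, each $\epsilon W_b$ meets $Z_n$ for large $n$. We obtain a simplex in $B(0,\eta)$ whose boundary misses $X_n$ and which contains $B(0,\epsilon\theta)$. As $0\in X$, this ball meets $X_n$ for large $n$. Hence the simplex contains a component of $X_n$.\fin

\head{Theorem 2.1} $(\Ncl_{p,L},\rho)$ is a compact metric space.

\head{Proof} By Lemma 2.1 it suffices to take $\Omega_n\in\Ncl_{p,L}$ with $\Hlim\Omega_n=\Omega$ and to prove $\Omega\in\Ncl_{p,L}$. We may assume $p\le k$.

\step1 Along a subsequence, for every integer $d\in[p,k]$,
\begin{equation}\label{sec}
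K_n\cap\Pi\to K\cap\Pi\quad\mbox{for $\lambda_d$-a.e. }\Pi.
\end{equation}
This is true for $d=k$. Assume it for some $d\ge p$; we prove it for $d-1$. For a ball $U$, let $Z_n(U)$ be the set of $(d-1)$-planes that meet $K\cap U$ and miss $K_n\cap U$. By (\ref{flag}),
$$\lambda_{d-1}(Z_n(U))=\int\lambda^\Pi(Z_n(U))\,d\lambda_d(\Pi).$$
The integrand is at most $\operatorname{diam}U$ and vanishes unless $\Pi$ meets $U$. For fixed $j$, the integral over $\{h(\Omega_n,\cdot)\le j\}$ tends to $0$, by Lemma 2.3 and dominated convergence. The rest is at most $L\operatorname{diam}U/j$. Hence $\lambda_{d-1}(Z_n(U))\to0$.

Pass to a subsequence along which these numbers are summable for every rational ball $U$. Then almost every $(d-1)$-plane $Q$ lies in only finitely many $Z_n(U)$, for each such $U$. So each point of $K\cap Q$ is a limit of points of $K_n\cap Q$. Cluster points of $K_n\cap Q$ always lie in $K\cap Q$. This proves (\ref{sec}).

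\step2 By (\ref{sec}), Lemma 2.2(b) and Fatou's lemma, $N_d(\Omega)\le\liminf N_d(\Omega_n)$ along the subsequence for $p\le d\le k$. Summing over $d$ gives $\Omega\in\Ncl_{p,L}$.\fin

\section{Existence of optimal shapes}

For compact $E\subset\R^k$ let
\begin{align*}
C_{\ell,p}(E)&=\inf\{\|\varphi\|^p_{W^{\ell,p}(\R^k)};\ \varphi\in C_0^\infty(\R^k),\ \varphi\ge1\mbox{ on }E\},\\
F_d(E)&=\lambda_d\{\Pi;\ \Pi\cap E\ne\emptyset\}.
\end{align*}
The capacity is extended to all sets in the usual way, and $(\ell,p)$-q.e.\ means outside a set of zero capacity. Let $\mathcal H^s_\infty(E)$ be the infimum of $\sum r_i^s$ over covers of $E$ by balls of radii $r_i$. A ball of radius $r$ has $F_d=\omega_{k-d}r^{k-d}$, so
\begin{equation}\label{content}
F_d(E)\le\omega_{k-d}\mathcal H_\infty^{k-d}(E).
\end{equation}

We quote four facts from \cite{AH}. The first two are in Section 5.1, the third is Theorem 6.2.1, and the last is the Hedberg--Wolff theorem, Theorem 9.1.3.

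\head{Lemma 3.1} Let $1<p<\infty$, and in (a)--(c) let $\ell p\le k$.

(a) Sets of $\sigma$-finite $\mathcal H^{k-\ell p}$ measure have zero $C_{\ell,p}$ capacity.

(b) Given $s>k-\ell p$ and $c>0$, there is $c'>0$ such that $C_{\ell,p}(E)\ge c'$ for all compact $E\subset\overline B(0,1)$ with $\mathcal H^s_\infty(E)\ge c$.

(c) For $u\in W^{\ell,p}(\R^k)$, $(\ell,p)$-q.e.\ point is a Lebesgue point. We always use the Lebesgue values of $u$.

(d) A function $u\in W^{\ell,p}(\R^k)$ lies in $W_0^{\ell,p}(\Omega)$ if and only if $\partial^\kappa u=0$ $(\ell-|\kappa|,p)$-q.e.\ on $K$ for all multi-indices with $|\kappa|<\ell$.
\medskip

Let $\tau$ be a finite measure. By the $5r$-covering lemma, the set where $\tau$ has positive upper $s$-density is $\sigma$-finite for $\mathcal H^s$. Thus (a) gives
\begin{equation}\label{dens}
\tau(\overline B(x,r))=o(r^s)\ \mbox{ as }r\to0,\ \mbox{ for $(\ell,p)$-q.e.\ $x$,\quad if }0\le s\le k-\ell p.
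\end{equation}

The next lemma is the geometric step. Its iteration follows the idea of the lower bound of Vitushkin and Ivanov for the variations of a set in a ball (see \cite{Iv}, \cite[Chapter 3]{YC}). We keep $F_{d-1}$ on the right side because it counts planes without multiplicity, and so is controlled by capacity.

\head{Lemma 3.2} If $2\le d\le k$, $N_d(\Omega)<\infty$ and $0<r<s$, then
$$F_d(K\cap\overline B(x,r))\le\nu_d^\Omega(B(x,s))+\frac{k}{s-r}F_{d-1}(K\cap\overline B(x,s)).$$

\head{Proof} Let $\Pi$ have finitely many holes and contain a point $z\in K\cap\overline B(x,r)$. If the component of $z$ in $K\cap\Pi$ lies in $B(x,s)$, it is a hole, and its marked point lies in $B(x,s)$.

Otherwise, the boundary bumping theorem gives a continuum in $K\cap\Pi\cap\overline B(x,s)$ joining $z$ to a point $z'\in\partial B(x,s)$. Every hyperplane of $\Pi$ separating $z$ from $z'$ meets this continuum. The $\lambda^\Pi$ measure of these hyperplanes is the mean of $|e\cdot(z-z')|$ over unit vectors $e$ parallel to $\Pi$. Since $|e_1|\ge e_1^2$, this mean is at least $|z-z'|/d\ge(s-r)/k$.

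In both cases
$$1\le\#\{i;\ z_i(\Pi)\in B(x,s)\}+\frac k{s-r}\lambda^\Pi\{Q;\ Q\cap K\cap\overline B(x,s)\ne\emptyset\}.$$
Integrate over these planes and use (\ref{flag}).\fin

We write $E_n(x,r)=\{y\in\overline B(0,1);\ x+ry\in K_n\}$. The following lemma holds for arbitrary open sets $\Omega_n\subset B^*$.

\head{Lemma 3.3} Let $\ell p\le k$, and let $u_n\in W_0^{\ell,p}(\Omega_n)$ converge weakly to $u$. Suppose that the measures $|\nabla^\ell u_n|^pdx$ converge weakly. Then for $(\ell,p)$-q.e.\ $x$ with $u(x)\ne0$,
$$\lim_{r\to0}\limsup_{n\to\infty}C_{\ell,p}(E_n(x,r))=0.$$

\head{Proof} Let $\tau$ be the limit measure. Changing $u_n$ by at most $1/n$ in norm, we may assume $u_n\in C_0^\infty(\Omega_n)$. By (\ref{dens}) and Lemma 3.1(c), it suffices to consider a Lebesgue point $x$ with $c=u(x)\ne0$ and $\tau(\overline B(x,r))=o(r^{k-\ell p})$.

Put $v_{n,r}(y)=c-u_n(x+ry)$ on $B_2=B(0,2)$. Then
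\begin{align*}
\limsup_n\|\nabla^\ell v_{n,r}\|^p_{L^p(B_2)}&\le r^{\ell p-k}\tau(\overline B(x,2r)),\\
\lim_n\|v_{n,r}\|_{L^1(B_2)}&=r^{-k}\int_{B(x,2r)}|u-c|.
\end{align*}
Both right sides tend to $0$ with $r$. The norm $\|\nabla^\ell v\|_{L^p}+\|v\|_{L^1}$ is equivalent to the norm of $W^{\ell,p}(B_2)$, so $\limsup_n\|v_{n,r}\|_{W^{\ell,p}(B_2)}\to0$.

Fix $\chi\in C_0^\infty(B_2)$ equal to $1$ on $\overline B(0,1)$. The function $\chi v_{n,r}/c$ equals $1$ on $E_n(x,r)$. Testing the capacity with it proves the lemma.\fin

\head{Theorem 3.1} Let $1<p<\infty$. (i) If $\Omega_n\in\Ncl_{p,L}$ and $\Hlim\Omega_n=\Omega$, then $W_0^{\ell,p}(\Omega_n)\to W_0^{\ell,p}(\Omega)$ in the sense of Mosco for every integer $\ell\ge1$. (ii) This fails for $\ell=1$, $L=0$ if any one integer $d\in[p,k]$ is omitted from the definition of the class.

\head{Proof} By Lemma 2.1, each function in $C_0^\infty(\Omega)$ lies in $C_0^\infty(\Omega_n)$ for large $n$. The first Mosco condition follows by density. For the second, let $u_n\in W_0^{\ell,p}(\Omega_n)$ converge weakly to $u$ along a subsequence. We first prove
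\begin{equation}\label{zero}
u=0\quad(\ell,p)\mbox{-q.e.\ on }K.
\end{equation}
If $\ell p>k$, the convergence is uniform and (\ref{zero}) follows from $K_n\to K$. So let $\ell p\le k$, and let $m$ be the least integer with $m\ge\ell p$. Then $2\le m\le k$ and $m\ge p$.

\step1 The holes have zero density at quasi every point.

Pass to a subsequence such that $|\nabla^\ell u_n|^pdx$ converges weakly and $\nu_d^{\Omega_n}\rightharpoonup\nu_d$ for $m\le d\le k$. For these $d$ we have $k-d\le k-\ell p$. By (\ref{dens}), $(\ell,p)$-q.e.\ $x$ satisfies
\begin{equation}\label{few}
\nu_d(\overline B(x,r))=o(r^{k-d})\qquad(m\le d\le k).
\end{equation}

\step2 Near a point $x\in K$ satisfying (\ref{few}), the sets $K_n$ have large capacity.

For $m-1\le d\le k$ put $r_d=(k-d+1)r/k\le r$ and
$$a_d(r)=r^{d-k}\limsup_nF_d(K_n\cap\overline B(x,r_d)).$$
Since $x$ is a limit of points of $K_n$, we have $a_k(r)=1$. Lemma 3.2 with radii $r_d<r_{d-1}$ gives
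$$a_d(r)\le r^{d-k}\nu_d(\overline B(x,r))+k^2a_{d-1}(r)=o(1)+k^2a_{d-1}(r)\qquad(m\le d\le k).$$
Hence $a_{m-1}(r)\ge\frac12k^{-2k}$ for small $r$. By scaling and (\ref{content}), $\limsup_n\mathcal H_\infty^{k-m+1}(E_n(x,r))$ is bounded below by a positive constant for all small $r$. As $k-m+1>k-\ell p$, Lemma 3.1(b) yields
$$\liminf_{r\to0}\limsup_nC_{\ell,p}(E_n(x,r))>0.$$
Comparison with Lemma 3.3 proves (\ref{zero}).

\step3 The limit lies in $W_0^{\ell,p}(\Omega)$.

We have proved (\ref{zero}) for every order $\ell$. Apply it to $\partial^\kappa u_n\in W_0^{\ell-|\kappa|,p}(\Omega_n)$ for each $|\kappa|<\ell$. Lemma 3.1(d) then gives (i).

\step4 Each dimension is needed.

Fix an integer $d\in[p,k]$ and a ball $B\subset B^*$. Let
$$Y_n=(n^{-1}\mathbb Z^d)\times\R^{k-d},\qquad\Omega_n=B\setminus Y_n.$$
If $2\le d'<d$, almost every $d'$-plane misses $Y_n$. If $d'>d$, the intersection of $Y_n$ with any $d'$-plane is a union of affine subspaces of positive dimension. Thus $N_{d'}(\Omega_n)=0$ for all $d'\ne d$. We have $\Hlim\Omega_n=\emptyset$. But $Y_n$ has zero $C_{1,p}$ capacity by Lemma 3.1(a), so $W_0^{1,p}(\Omega_n)=W_0^{1,p}(B)$ for all $n$. This proves (ii).\fin

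\head{Theorem 3.2} Problem $(P)$ has a solution in every nonempty $\rho$-closed subclass of $\Ncl_{2,L}$.

\head{Proof} By Theorem 2.1 there is a minimizing sequence $\Omega_n$ converging to a set $\Omega$ of the subclass. Ellipticity bounds $u_{\Omega_n}$ in $H_0^1(B^*)$. So a subsequence converges to some $u$, weakly in $H_0^1(B^*)$ and strongly in $L^2(B^*)$. Theorem 3.1 gives $u\in H_0^1(\Omega)$.

Any $\varphi\in C_0^\infty(\Omega)$ is a test function in $\Omega_n$ for large $n$. Passing to the limit gives $\int\langle A\nabla u,\nabla\varphi\rangle=\langle f,\varphi\rangle$. Hence $u=u_\Omega$ and $J(\Omega)=\lim J(\Omega_n)$.\fin

\head{Remark 3.1} The same proof applies to any bounded coercive bilinear form on $H_0^\ell(B^*;\R^j)$, for example to clamped plates and to linear elasticity. The constraints $|\Omega|\le c$ and $\Omega\in\mathscr{C}_{M,R}$ define closed subclasses.

\section{Size of the strange term}

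In this section q.e.\ refers to $C_{1,2}$, and sets of zero capacity are called polar. Let $\mu$ be a nonnegative Borel measure on $B^*$, possibly infinite, that vanishes on polar sets. We say that $\Omega_n$ \emph{$\gamma$-converges} to $\mu$ if the Dirichlet integrals on $H_0^1(\Omega_n)$ $\Gamma$-converge in $L^2(B^*)$ to
$$\mathcal E_\mu(u)=\int|\nabla u|^2dx+\int u^2d\mu,\qquad u\in H_0^1(B^*).$$
All functionals are taken to be $+\infty$ outside their domains. Let $w_n\in H_0^1(\Omega_n)$ solve $-\Delta w_n=1$ in $\Omega_n$. Let $w$ minimize $\mathcal E_\mu(u)-2\int u$, and put $D_\mu=\{x\in B^*;\ w(x)>0\}$.

The following facts can be found in \cite{DM}, \cite{DG} and \cite[Chapter 4]{BB}.

\head{Lemma 4.1} Every sequence of open subsets of $B^*$ has a $\gamma$-convergent subsequence. If $\Omega_n$ $\gamma$-converges to $\mu$, then $w_n\rightharpoonup w$ in $H_0^1(B^*)$ and $0\le w_n\le C$. Every $u$ with $\mathcal E_\mu(u)<\infty$ vanishes q.e.\ outside $D_\mu$. The distributions $\beta_n=1+\Delta w_n$ and $\beta=1+\Delta w$ are nonnegative Radon measures on $\R^k$, and $\beta=w\mu$ on $D_\mu$.
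\medskip

For $k\ge3$ put $c_k=2\pi(k-2)$. Let $G$ be the fundamental solution of $-\Delta$. Let $\capa E$ be the infimum of $\int|\nabla\varphi|^2$ over $\varphi\in C_0^\infty(\R^k)$ equal to $1$ near $E$. Write
$$I_d(\sigma)=\iint|y-z|^{d-k}d\sigma(y)d\sigma(z).$$
Part (a) of the next lemma is the classical energy estimate for projections (see Mattila \cite{Ma}). We give the proof because we need the constant.

\head{Lemma 4.2} Let $k\ge3$ and let $E$ be compact.

(a) If $2\le d\le k$ and $\sigma$ is a finite measure on $E$ with $I_d(\sigma)<\infty$, then $\sigma(E)^2\le\frac{d\omega_d}{k\omega_k}F_d(E)I_d(\sigma)$.

(b) $\capa E\le c_kF_2(E)$, with equality for balls.

(c) $F_1(E)\le C(\capa E)^{(k-1)/(k-2)}$, where $C$ depends only on $k$.

\head{Proof} (a) Let $\varrho$ be the convolution of $\sigma$ with a radial mollifier. The kernel $|z|^{d-k}$ is superharmonic, so $I_d(\varrho)\le I_d(\sigma)$. The function $\Pi\mapsto\int_\Pi\varrho$ has $\lambda_d$-integral $\sigma(E)$. In polar coordinates,
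$$\int\Big(\int_\Pi\varrho\Big)^2d\lambda_d=\int_{\R^k}\varrho(y)\int_{{\rm Gr}(k,d)}\int_V\varrho(y+z)\,dz\,dV\,dy=\frac{d\omega_d}{k\omega_k}I_d(\varrho).$$
The Cauchy--Schwarz inequality gives (a) with $E$ replaced on the right by a closed neighborhood. As this neighborhood shrinks to $E$, its $F_d$ decreases to $F_d(E)$.

(b) If $\capa E>0$, apply (a) with $d=2$ to the equilibrium probability measure, for which $I_2=(k-2)k\omega_k/\capa E$. For a ball of radius $r$ both sides equal $(k-2)k\omega_kr^{k-2}$, because $k\omega_k=2\pi\omega_{k-2}$.

(c) Let $\varphi$ be admissible for $\capa E$ and let $b=2(k-1)/(k-2)$. On each line that meets $E$, the variation of $|\varphi|^b$ is at least $2$. Since $2(b-1)=2k/(k-2)$, Sobolev's inequality gives
$$2F_1(E)\le b\int|\varphi|^{b-1}|\nabla\varphi|\le C\|\nabla\varphi\|_{L^2}^b.$$
Taking the infimum over $\varphi$ proves (c).\fin

\head{Theorem 4.1} (i) If $\Omega_n$ $\gamma$-converges to $\mu$ and $\liminf N_2(\Omega_n)<\infty$, then (\ref{main}) holds. (ii) For $k\ge3$ and convex $B^*$, every finite $\mu$ vanishing on polar sets is attained with equality. (iii) If $k\ge3$ and $N_2(\Omega_n)+N_3(\Omega_n)$ is bounded, every $\gamma$-limit $\mu$ has $\mu(D_\mu)=0$.

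\head{Proof} For (i), pass to a subsequence along which $N_2(\Omega_n)$ is finite and tends to its lower limit.

If $k=2$, we may also assume $\Hlim\Omega_n=\Omega$. By Theorem 3.1, $\mathcal E_\mu$ is the Dirichlet integral on $H_0^1(\Omega)$. So $\int w^2d\mu=0$, which is (\ref{main}).

Let $k\ge3$. We may assume that $\nu_2^{\Omega_n}\rightharpoonup\nu$ and that $|\nabla w_n|^2dx$ converges weakly. Then $\nu(\R^k)=\lim N_2(\Omega_n)$. Put
$$\phi_x(r)=\limsup_n\capa(K_n\cap\overline B(x,r)).$$
By scaling and Lemma 3.3 applied to $w_n$,
\begin{equation}\label{thin}
\phi_x(r)=o(r^{k-2})\quad\mbox{for q.e. }x\in D_\mu.
\end{equation}

\step1 Reduction to a measure with small local potential.

For $\epsilon>0$, the restriction of $\mu$ to $\{w>\epsilon\}$ is finite, because $\int w^2d\mu<\infty$. Its Newtonian potential is finite outside a polar set, hence $\mu$-a.e. By Egorov's theorem, $\mu(D_\mu)$ is therefore the supremum of $\mu(E)$ over the compact sets $E\subset D_\mu$ for which $\sigma=\mu|_E$ is finite and
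$$\eta(r):=\sup_{y\in E}\int_{B(y,2r)}G(y-z)\,d\sigma(z)\to0\quad(r\to0).$$
Fix such an $E$. It suffices to prove $\sigma(E)\le c_k\nu(\R^k)$.

\step2 If $B=B(x,r)\subset B^*$, then
\begin{equation}\label{low}
\sigma(B)\le(1+\eta(r))\,\phi_x(r).
\end{equation}

Choose $v_n\in C_0^\infty(\R^k)$ equal to $1$ near $K_n\cap\overline B$, with $\int|\nabla v_n|^2\le\capa(K_n\cap\overline B)+1/n$. A subsequence converges to some $v$, weakly in $\dot H^1(\R^k)$ and strongly in $L^2_{\rm loc}$.

Let $\psi\in C_0^\infty(B)$, $0\le\psi\le1$. Then $\psi(1-v_n)\in H_0^1(\Omega_n)$, so
$$\mathcal E_\mu(\psi(1-v))\le\liminf\int|\nabla(\psi(1-v_n))|^2.$$
When the squares are expanded, the terms containing $\nabla\psi$ converge. Thus
$$\int\psi^2|\nabla v|^2+\int\psi^2(1-v)^2d\mu\le\liminf\int\psi^2|\nabla v_n|^2.$$
Add $\int(1-\psi^2)|\nabla v|^2\le\liminf\int(1-\psi^2)|\nabla v_n|^2$ and let $\psi\uparrow1_B$. We get
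$$\int|\nabla v|^2+\int_B(1-v)^2d\sigma\le\phi_x(r).$$
(This is the semicontinuity of $\mu$-capacities, see \cite{D}.) Let $a=\sigma(B)$. The Newtonian energy of $\sigma|_B$ is at most $\eta(r)a$. Hence
\begin{align*}
a=\int_B(1-v)\,d\sigma+\int_Bv\,d\sigma
&\le\sqrt a\,\Big(\int_B(1-v)^2d\sigma\Big)^{1/2}+\sqrt{\eta(r)a}\,\|\nabla v\|_{L^2}\\
&\le\sqrt{a(1+\eta(r))\phi_x(r)},
\end{align*}
which is (\ref{low}).

\step3 Proof of (i).

Fix $0<t<1$. Apply Lemma 4.2(b), then Lemma 3.2 with $d=2$ and radii $tr$ and $(1+t)r/2$, and then Lemma 4.2(c). In the limit $n\to\infty$ we obtain
$$\phi_x(tr)\le c_k\nu(B(x,r))+\frac{C}{(1-t)r}\,\phi_x(r)^{1+\frac1{k-2}}.$$
The measure $\sigma$ vanishes on polar sets. So by (\ref{thin}), for $\sigma$-a.e.\ $x$,
\begin{equation}\label{up}
\phi_x(tr)\le c_k\nu(B(x,r))+o(1)\,\phi_x(r)\quad(r\to0).
\end{equation}

By Besicovitch's differentiation theorem, the limits
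$$\theta(x)=\lim_{r\to0}\frac{\nu(B(x,r))}{\sigma(B(x,r))}\quad\mbox{and}\quad\lim_{r\to0}\frac{r^k}{\sigma(B(x,r))}$$
exist and are finite for $\sigma$-a.e.\ $x$, and $\int\theta\,d\sigma\le\nu(\R^k)$. At such a point, (\ref{low}) gives $\phi_x(r)\ge c(x)r^k$ for small $r$, with $c(x)>0$. It follows that
$$\phi_x(tr)\ge t^{k+1}\phi_x(r)\quad\mbox{for arbitrarily small }r.$$
Indeed, otherwise $\phi_x(t^jr_0)\le t^{j(k+1)}\phi_x(r_0)$ for some $r_0$ and all $j$, contrary to the lower bound. Along these radii, (\ref{up}) and (\ref{low}) give
$$c_k\nu(B(x,r))\ge(t^{k+1}-o(1))\,\sigma(B(x,r)).$$
Thus $c_k\theta\ge t^{k+1}$ holds $\sigma$-a.e. Integrating and letting $t\to1$ gives $\sigma(E)\le c_k\nu(\R^k)$.

\step4 Proof of (ii).

We use the approximation theorem of Dal Maso and Malusa \cite{DMa}. Take the half-open cubes $q_i$ of the grid of side $1/n$ whose closures lie in $B^*$. At the center of $q_i$ place a closed ball $E_i$ whose capacity relative to the inscribed ball of $q_i$ equals $\mu(q_i)$. Their theorem states that $\Omega_n=B^*\setminus\bigcup E_i$ $\gamma$-converges to $\mu$.

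As $B^*$ is convex, $h(\Omega_n,\Pi)$ is at most the number of balls met by $\Pi$. Relative capacity is at least $\capa$, so Lemma 4.2(b) gives
$$c_kN_2(\Omega_n)\le\sum_ic_kF_2(E_i)=\sum_i\capa E_i\le\mu(B^*).$$
Since $\mu$ is finite, $\mathcal E_\mu$ is finite on $C_0^\infty(B^*)$. By Lemma 4.1 the set $B^*\setminus D_\mu$ is polar, so $\mu(B^*)=\mu(D_\mu)$. Together with (i), this gives equality.

\step5 Under the hypothesis of (iii), few $3$-planes meet $K_n$ near $D_\mu$.

Keep the subsequence fixed before (\ref{thin}), and assume also $\nu_3^{\Omega_n}\rightharpoonup\nu'$. Put
$$\Phi_x(r)=\limsup_nF_3(K_n\cap\overline B(x,r)).$$
This function is Borel in $x$ and nondecreasing in $r$. Two applications of Lemma 3.2, and Lemma 4.2(c), give
$$\Phi_x(r)\le\nu'(\overline B(x,2r))+\frac kr\,\nu(\overline B(x,3r))+\frac C{r^2}\,\phi_x(3r)^{\frac{k-1}{k-2}}.$$
By (\ref{dens}) and (\ref{thin}), $\Phi_x(r)=o(r^{k-3})$ for q.e.\ $x\in D_\mu$.

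Suppose $\mu(D_\mu)>0$ and let $\epsilon>0$. Since $\beta=w\mu$ on $D_\mu$, there are $r_0\in(0,1)$ and a bounded Borel set $S$ with $\beta(S)>0$ such that
\begin{equation}\label{small}
\Phi_x(r)\le\epsilon r^{k-3}\qquad(x\in S,\ 0<r<r_0).
\end{equation}

\step6 Proof of (iii).

Testing $\beta_n$ with a cut-off function and using $0\le w_n\le C$ gives $\beta_n(B(y,t))\le Ct^{k-2}$ for $t\le1$. The same holds for $\beta$. Let $\psi$ be continuous with compact support in $B(x,r)$, and $0\le\psi\le1$. The pairs with $|y-z|<t$ contribute $O(t)$ to $I_3(\psi\beta_n)$, uniformly in $n$. As $\beta_n\rightharpoonup\beta$, it follows that $I_3(\psi\beta_n)\to I_3(\psi\beta)$. The measure $\beta_n$ is carried by $K_n$, so Lemma 4.2(a) gives
\begin{equation}\label{proj}
\Big(\int\psi\,d\beta\Big)^2\le C_k\,\Phi_x(r)\,I_3(\psi\beta).
\end{equation}
Here and below $C_k$ depends only on $k$. By approximation $\beta$-a.e.\ and dominated convergence, (\ref{proj}) also holds for $\psi=1_{S\cap B(x,r)}$.

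The number
$$\Lambda=\sup\{t^{5/2-k}\beta(S\cap B(y,t));\ y\in S,\ 0<t<r_0\}$$
is positive and finite. Choose $x\in S$ and $r<r_0$ with $a:=\beta(S\cap B(x,r))\ge\frac12\Lambda r^{k-5/2}$. For $y\in S$, a dyadic decomposition of $B(y,r)$ gives
$$\int_{S\cap B(x,r)}|y-z|^{3-k}d\beta(z)\le r^{3-k}a+C_k\Lambda r^{1/2}\le C_kr^{3-k}a.$$
Now (\ref{proj}) and (\ref{small}) yield $a^2\le C_k\epsilon a^2$. This is false for small $\epsilon$, so $\mu(D_\mu)=0$.\fin

\section{Nonexistence in $\mathscr{C}_{M,R}$}

In this section $A=I$ and $f=1$. Let $B=B(0,1)$, and put
$$a=\min\Big\{\frac14,\ \frac12-\frac1{2M}\Big\},\qquad S=\{x\in\R^k;\ x_k=0,\ |x|\le a\}.$$

\head{Lemma 5.1} If $T$ is compact and $0\in T\subset S$, then $B\setminus T$ has property $(C_M)$ and contains a ball of radius $1/4$.

\head{Proof} The distance to the boundary is $\delta(x)=\min\{1-|x|,\dist(x,T)\}\le1/2$. On the sphere $\Sigma=\{|x|=1/2\}$ we have $\delta\ge\frac12-a\ge\max\{\frac14,\frac1{2M}\}$. This gives the ball. Since $\Sigma$ is connected, it remains to join each $x\in B\setminus T$ to $\Sigma$ by a segment on which $\delta\ge\delta(x)/M$.

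If $|x|<1/2$, move parallel to the $x_k$-axis, away from $\{x_k=0\}$. Inside $\Sigma$ we have $\delta=\dist(\cdot,T)$, and this increases along the segment. If $|x|>1/2$, move radially. At each point $z$ of this segment, $1-|z|\ge\delta(x)$ and $\dist(z,T)\ge\frac1{2M}\ge\delta(x)/M$.\fin

\head{Theorem 5.1} Let $M>1$, $A=I$, $f=1$, and let $B^*$ contain a ball of radius $4R$. For some $g\in H_0^1(B^*)$, problem $(P)$ has no solution in $\mathscr{C}_{M,R}$.

\head{Proof} After a similarity we may assume $B\subset B^*$ and $R=1/4$. Recall that $u_\Omega$ is the unique maximizer in
\begin{equation}\label{tors}
\int u_\Omega=\max_{u\in H_0^1(\Omega)}\int(2u-|\nabla u|^2).
\end{equation}
The disc $S$ has positive capacity, so $\int u_{B\setminus S}<\int u_B$.

\step1 Choice of $g$.

Let $x_1=0,x_2,\dots$ be dense in $S$, and let $\epsilon\in(0,1)$. Points are polar. So there are radii $r_i>0$ and $v\in H^1(\R^k)$ with $\|v\|_{H^1}<\epsilon$ and $v=1$ on $\bigcup_iB(x_i,2r_i)$. Put
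$$T_n=S\cap\bigcup_{i\le n}\overline B(x_i,r_i),\qquad\Omega_n=B\setminus T_n.$$
By Lemma 5.1, $\Omega_n\in\mathscr{C}_{M,R}$. The functions $u_{\Omega_n}$ decrease, and they converge weakly in $H_0^1(B)$ to a function $g$. This function vanishes q.e.\ on every $T_n$ and outside $B$. With this target, the infimum in $(P)$ is $0$.

Testing (\ref{tors}) in $\Omega_n$ with $(1-v)u_B$ gives $\int g\ge\int u_B-C\epsilon$. We take $\epsilon$ so small that
\begin{equation}\label{gap}
\int g>\int u_{B\setminus S}.
\end{equation}

\step2 The infimum is not attained.

Suppose $u_\Omega=g$ for some open $\Omega\subset B^*$. Then $g$ is continuous and positive in $\Omega$, so $\Omega\subset B$. If $\Omega$ met $S$, it would contain a neighborhood of some $x_i$. It would then contain a part of $T_i$ of positive capacity, which is impossible. Thus $\Omega\subset B\setminus S$ and $g\le u_{B\setminus S}$, contrary to (\ref{gap}).\fin

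\head{Remark 5.1} The argument in \cite{Y} infers that the limit of the states lies in $H_0^1(\Omega^*)$, where $\Omega^*=\Hlim\Omega_n$, from its vanishing a.e.\ outside $\overline{\Omega^*}$. In the example, $\Omega^*=B\setminus S$. The limit $g$ vanishes outside $\overline{\Omega^*}$ and solves $-\Delta g=1$ in $\Omega^*$, but by (\ref{gap}) it is not in $H_0^1(\Omega^*)$.

\end{document}
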